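# Tight Revenue Approximation from Samples in Multi-Unit Auctions with Independent Submodular Bidders

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much revenue can be learned from samples when $m$ identical units are sold to $n$ independent bidders with decreasing marginal values. The marginal values of a bidder may have any joint distribution. The benchmark is the optimal Bayesian revenue that remains after an adversary discards a $\delta$ fraction of each bidder's distribution. From $k/\delta$ samples per bidder, for any $k$ above an absolute constant, we learn a sequence of posted lottery menus with approximation ratio $O(\log^2(2+\log(2m)/\log k))$. This mechanism is weakly group-strategyproof for risk-neutral bidders. For the worst $\delta$, the ratio is optimal among all truthful mechanisms, already with one bidder. Thus $O(1/\delta)$ samples give the ratio $\Theta((\log\log m)^2)$, and a constant ratio takes $m^{\Theta(1)}/\delta$ samples. When $k\ge(2m/\epsilon)^{O(1/\epsilon^2)}\log(2n)$, we obtain a $1-\epsilon$ fraction of the benchmark, provided that there is one bidder or that nobody demands more than an $O(\epsilon^3)$ fraction of the supply. If total values lie in $[1,H]$, the choice $\delta=\epsilon/(nH)$ brings the benchmark within a factor $1-\epsilon$ of the optimal revenue.**

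## I. Introduction

Revenue maximization from samples is well understood when each bidder is described by one number ([2], [3], [4], [5]). For multi-parameter bidders, polynomial sample bounds usually rely on one of two restrictions. The first is that the parameters of a bidder are independent, or have a limited dependence structure ([6], [7], [8]). The second is that the learner competes only with a fixed class of simple mechanisms [9]. With correlated values, simple mechanisms can lose an unbounded factor of the revenue ([10], [11]). For ordered items, which include quantities of one good, item prices are known to approximate the weaker "buy-many" benchmark [13].

Deferred-acceptance auctions ([14], [15]) drew attention to weak group-strategyproofness (WGSP). Fotakis, Soumalias and Patsilinakos [1] asked how much revenue a WGSP multi-unit auction can learn from few samples. For linear bidders with public demands they obtain a $(1-\epsilon)$-approximation. For submodular bidders, i.e. bidders with decreasing marginal values, they offer one fixed bundle to each bidder. Their analysis assumes independent sub-Gaussian marginal values, and it loses additive terms that grow with the variances.

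The closest work that allows arbitrary correlation and competes with the optimal mechanism is by Dughmi, Han and Nisan [12]. It concerns one bidder with values in $[1,H]$. For monotone valuations they give a $(1-\epsilon)$-approximation from $\mathrm{poly}(H/\epsilon)\cdot m^{O((\log^3H+\log^2(1/\epsilon))/\epsilon^2)}$ samples. From $\mathrm{poly}(H)$ samples they give an $O(\log H)$-approximation. They also show that, for unordered items, beating this ratio can take exponentially many samples.

In this work we treat any number of independent submodular bidders, with limited supply and arbitrary distributions. Let $\mathrm{OPT}_\delta$ be the optimal revenue after the most damaging $\delta$ fraction of each distribution is discarded, and let

$$r=\frac{\log(2m)}{\log k},\qquad \rho(m,k)=\log^2(2+r).$$

We prove three results.

- For $k$ above an absolute constant, $\lceil k/\delta\rceil$ samples per bidder yield a WGSP mechanism with expected revenue $\Omega(\mathrm{OPT}_\delta/\rho(m,k))$ (Theorem 5.4). The number of samples does not depend on $n$, and it need not depend on $m$.
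- For every $m$ and $k\ge2$ there is a $\delta$ for which no learner does better, even if it faces one bidder and may output any truthful mechanism (Theorem 7.1).
- If $k\ge(2m/\epsilon)^{O(1/\epsilon^2)}\log(2n)$, we obtain $(1-\epsilon)\mathrm{OPT}_\delta$ for one bidder, and also for many bidders whose demands are $O(\epsilon^3m)$. For general demands we obtain the same guarantee against the best sequence of posted menus (Theorem 6.4).

For total values in $[1,H]$, it follows that $O(nH)$ samples give an $O((\log\log m)^2)$-approximation to the optimal revenue itself, however large $H$ is. For one submodular bidder and fixed $\epsilon$, the quasi-polynomial bound of [12] becomes linear in $H$ and polynomial in $m$ (Corollary 8.1).

### A. The setting

There are $m$ identical units and $n$ risk-neutral bidders with quasi-linear utilities. A *valuation* is a function $v:\{0,\dots,m\}\to\mathbb R$ with $v(0)=0$ whose marginal values $v(x)-v(x-1)$ are non-negative and non-increasing. We write $\mathcal V$ for the set of valuations. Bidder $i$ draws $v_i$ from an unknown distribution $F_i$ on $\mathcal V$, independently of the others, and $F=F_1\times\dots\times F_n$.

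A *learner* receives independent samples from each $F_i$ and outputs a mechanism. Its revenue is averaged over the samples, its coins and the bidders' valuations. Mechanisms may use lotteries, and ours do. Accordingly, incentives refer to expected utility. In particular, a mechanism is WGSP if no coalition can misreport so that the expected utility of every member strictly increases.

Some discarding is unavoidable, even for one unit, since all the revenue may come from an event too rare to appear in the samples. Our benchmark is a multi-parameter version of the benchmark of [3] and [4], which ignores prices that sell with probability below $\delta$.

### B. The main ideas

The upper bounds have two parts. The first concerns one bidder. Let $B$ be the revenue from selling all units as a bundle, and group the valuations by total value into levels, each worth half as much as the previous one. Every level contributes at most $2B$ to the expected value, but there may be arbitrarily many levels. The key observation is that a valuation on level $j$ is so cheap that we can afford to distinguish $2^{j/2}$ shapes there. For submodular valuations this many shapes give a relative error that is summable in $j$. Hence the samples are within transport distance $O(\rho B)$ of the distribution, once its top is removed.

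The second part handles the supply. We learn a price per unit at which the units rarely run out. The single-bidder learner then sells the *right to buy* units at that price.

The lower bound hides the level of a valuation in its shape. All shapes are so close to each other that a learner gains only a constant factor by screening them. A seller who knows the distribution can still design a separate lottery for each.

## II. Preliminaries

Logarithms are base 2, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. We write $\|\cdot\|$ for the supremum norm, so $\|v\|=v(m)$, and $\mathbf 0$ for the zero valuation. The *demand* of $v$ is its number of positive marginal values. A *lottery* $L$ is the law of a random quantity $X\in\{0,\dots,m\}$. We set $v(L)=\mathbb E[v(X)]$ and $|L|=\mathbb E[X]$.

All mechanisms accept any report in $\mathcal V$, charge non-negative payments and are interim individually rational. $\mathrm{OPT}(F)$ is the supremum of the expected revenue over Bayesian incentive compatible (BIC) mechanisms. A *$\delta$-trimming* of $F_i$ is obtained by moving at most $\delta$ of its probability mass to $\mathbf 0$. We define $\mathrm{OPT}_\delta(F)$ as the infimum of $\mathrm{OPT}(F')$ over all $F'$ in which each $F'_i$ is a $\delta$-trimming of $F_i$.

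A *menu* is a closed set of entries $(L,p)$ with $p\ge0$ that includes the null entry, namely nothing at price 0. A *favorite* entry of $v$ maximizes $v(L)-p$. The menu of a truthful single-bidder mechanism is the closure of its set of outcomes, together with the null entry. $\mathrm{Rev}(M,G)$ is the expected price of the cheapest favorite entry in $M$ of $v\sim G$. We write $(1-\epsilon)M$ for $M$ with every price multiplied by $1-\epsilon$.

A *sequential menu mechanism* visits the bidders in the order $1,\dots,n$. If $z$ units remain, bidder $i$ receives a favorite entry from a menu of lotteries over $\{0,\dots,z\}$. The menu and its tie-breaking rule depend only on $i$ and $z$. $\mathrm{SEQ}(F)$ is the supremum of the revenue over these mechanisms, and $\mathrm{SEQ}_\delta$ is defined like $\mathrm{OPT}_\delta$. For one bidder, $\mathrm{SEQ}=\mathrm{OPT}$.

**Lemma 2.1:** Every sequential menu mechanism is truthful and WGSP.

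*Proof.* The reports of a coalition do not affect the distribution of the menu shown to its first member. A truthful report gives him a favorite entry of that menu, so he cannot gain. □

The next lemma is the discounting argument attributed to Nisan (see [16]).

**Lemma 2.2:** Let $(L,p)$ be a favorite entry of $u$ in $M$, and let $\epsilon\in(0,1)$. Suppose that $v(L)\ge u(L)-a$ and that $v\le u+a'$ pointwise. Then every favorite entry of $v$ in $(1-\epsilon)M$ costs at least $(1-\epsilon)(p-(a+a')/\epsilon)$.

*Proof.* Let $(L',(1-\epsilon)p')$ be such an entry. Add the inequalities $u(L)-p\ge u(L')-p'$ and $v(L')-(1-\epsilon)p'\ge v(L)-(1-\epsilon)p$. This gives $\epsilon(p'-p)\ge-a-a'$. □

The *transport distance* $W(G,G')$ is the minimum of $\mathbb E\|u-v\|$ over couplings of $u\sim G$ and $v\sim G'$. Suppose that a truthful single-bidder mechanism with menu $M$ earns $R$ on $G$. Lemma 2.2 gives the following standard robustness bound (compare [8]):

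$$\mathrm{Rev}((1-\epsilon)M,G')\ge(1-\epsilon)R-2W(G,G')/\epsilon.\tag{1}$$

We bound $W$ by partitions, as in Dudley [17]. Let $\widehat G$ be the empirical distribution of $N$ samples from $G$. Let $\mathcal P$ be a countable partition of the nonzero valuations in the support of $G$, and put $\|P\|=\sup_{v\in P}\|v\|$. Then

$$\mathbb E[W(G,\widehat G)]\le\sum_{P\in\mathcal P}G(P)\operatorname{diam}(P)+\sum_{P\in\mathcal P}\|P\|\sqrt{G(P)/N}.\tag{2}$$

To see this, match mass $\min\{G(P),\widehat G(P)\}$ inside each $P$, and match the rest arbitrarily at cost at most $\|u\|+\|v\|$. Then use $\mathbb E|G(P)-\widehat G(P)|\le\sqrt{G(P)/N}$.

Besides the Chebyshev and Chernoff bounds, we use two classical results.

**Theorem 2.3 (Bronshtein [18]):** For $\ell\ge1$, the concave $\ell$-Lipschitz functions $f$ on $[0,1]$ with $f(0)=0$ can be partitioned into $2^{O(\sqrt\ell)}$ sets of diameter at most 1 in the supremum norm.

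**Theorem 2.4 (Daniels [19]):** Let $\phi(t)=\mathbb P[X\ge t]$ for a real random variable $X$, and let $\widehat\phi$ be its empirical version on any number of independent samples. For $a\ge1$, the probability that $\widehat\phi(t)>a\phi(t)$ for some $t$ is at most $1/a$.

## III. Submodular Valuations - Covering Bounds

This section constructs the partition that we use in (2). Let $D=\lceil\log(2m)\rceil$.

**Lemma 3.1:** For every integer $j\ge1$, the valuations with $\|v\|\le1$ can be partitioned into at most $2^{j/2}$ sets of diameter at most $\eta_j$, where

$$\eta_j=O\!\left(\frac{\log(2D/j)}{j}\right)\text{ for }j\le D,\qquad \eta_j=O\!\left(\frac D{j^2}\right)\text{ for }j>D.$$

*Proof.* Extend each $v$ to $[0,2^D]$, linearly between integers and as a constant beyond $m$. The extension is concave and non-decreasing. Fix an integer $q\ge1$. First classify $v$ by the non-decreasing sequence $a_t=\lfloor q\,v(2^t)\rfloor$, $t=0,\dots,D$. There are at most $\binom{q+D+1}{q}$ such sequences. Fix one, and set $a_{-1}=0$.

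If $a_{t+1}=a_t$, then $qv$ lies in $[a_t,a_t+1)$ on the whole interval $[2^t,2^{t+1}]$. Call the other indices $t$ *active*. There are at most $\min\{q,D\}$ of them. For an active $t$, consider the function

$$y\mapsto q\left(v(2^t(1+y))-v(2^t)\right),\qquad y\in[0,1].$$

It is concave and vanishes at 0. By concavity of $v$, its Lipschitz constant is at most $\ell_t=2(a_t-a_{t-1}+1)$. We refine the class by applying Theorem 2.3 to each active $t$. The resulting sets have diameter at most $2/q$.

Over the active indices we have $\sum\ell_t\le4q$, so $\sum\sqrt{\ell_t}\le2\sqrt{q\min\{q,D\}}$ by Cauchy-Schwarz. Including the binomial coefficient, the logarithm of the number of sets is $O(q\log(2D/q))$ when $q\le D$. It is $O(\sqrt{qD})$ for every $q$.

Now take $q=\lfloor cj/\log(2D/j)\rfloor$ if $j\le D$, and $q=\lfloor cj^2/D\rfloor$ otherwise. For a small enough constant $c$, the logarithm is at most $j/2$. If $q=0$, a single set of diameter 1 meets the claimed bound. □

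Define $\Lambda(m,k)=r$ if $r\le1$, and $\Lambda(m,k)=\rho(m,k)$ otherwise. Note that $k^{-1/4}=O(\Lambda)$ and $1+\Lambda=O(\rho)$.

**Lemma 3.2:** Let $k\ge8$ and $B,N>0$. Let $\mu$ be a measure on the valuations with $0<\|v\|\le4BN/k$, such that $t\cdot\mu(\|v\|\ge t)\le B$ for all $t$. Then these valuations have a countable partition $\mathcal P$ with

$$\sum_P\mu(P)\operatorname{diam}(P)=O(\Lambda(m,k)B),\qquad\sum_P\|P\|\sqrt{\mu(P)/N}=O(k^{-1/4}B).$$

*Proof.* Let $j_0=\lfloor\log k\rfloor-2$. For $j\ge j_0$, level $j$ consists of the valuations with $BN2^{-j-1}<\|v\|\le BN2^{-j}$. The levels cover the given set, and level $j$ has mass at most $2^{j+1}/N$. Partition level $j$ by Lemma 3.1, scaled by $BN2^{-j}$.

Level $j$ contributes at most $2\eta_jB$ to the first sum. By Cauchy-Schwarz, its contribution to the second is at most

$$BN2^{-j}\sqrt{2^{j/2}\cdot2^{j+1}/N^2}=\sqrt2\cdot2^{-j/4}B.$$

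Summing over $j\ge j_0$ proves the second bound. For the first, $\sum_{j\ge j_0}\eta_j$ is $O(D/j_0)$ if $j_0>D$, and $O(\log^2(2D/j_0))$ otherwise. Since $D/j_0=\Theta(r)$, this is $O(\Lambda)$ in both cases. □

## IV. Single Bidder - Sample Complexity Bounds

Here there is one bidder, whose valuation has an arbitrary distribution $G$ on $\mathcal V$. The learner has two batches of $N$ samples and a parameter $\delta\in(0,1)$. We write $k=\delta N$ and assume that $k$ exceeds a suitable absolute constant.

**Algorithm 1** Single Bidder Learner

1. Let $\tau$ be the $\lceil k/2\rceil$-th largest value of $\|v\|$ in the first batch.
2. In the second batch, replace each $v$ that has $\|v\|>\tau$ by $\tau v/\|v\|$. Let $\widehat G$ be the resulting empirical distribution.
3. Compute an optimal mechanism for $\widehat G$ by linear programming. Let $M$ be its menu with all prices halved.
4. Let $\hat t\in[0,\tau]$ maximize $t\cdot\widehat G(\|v\|\ge t)$. Let $M'$ offer all $m$ units at price $\hat t/2$.
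5. Output $M$ or $M'$ with equal probability.

Put $\phi(t)=G(\|v\|\ge t)$ and $B=\max_{t\le\tau}t\phi(t)$. Call $\tau$ *good* if $G(\|v\|>\tau)\le\delta$ and $\phi(\tau)\ge\delta/4$. A good $\tau$ satisfies $\tau\le4BN/k$.

**Lemma 4.1:** The threshold $\tau$ is good with probability at least $1-2e^{-\Omega(k)}$. Conditioned on any good $\tau$, we have $\mathbb E[\hat t\,\phi(\hat t)]\ge B/16$.

*Proof.* Generate each $\|v\|$ as a non-increasing function of a uniform variable on $[0,1]$. Let $U$ be the $\lceil k/2\rceil$-th smallest of these variables in the first batch. Then $G(\|v\|>\tau)\le U\le\phi(\tau)$. By the Chernoff bound, $U\in[\delta/4,\delta]$ with the claimed probability.

Fix a good $\tau$, and let $t^*\le\tau$ attain $B$. Let $\widehat\phi$ be the empirical version of $\phi$ on the second batch. Step 2 does not change it on $[0,\tau]$. Since $N\phi(t^*)\ge k/4$, we have $\widehat\phi(t^*)\ge\phi(t^*)/2$ with probability at least $3/4$. By Theorem 2.4, $\widehat\phi\le4\phi$ everywhere with probability at least $3/4$. When both events occur,

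$$\hat t\phi(\hat t)\ge\hat t\,\widehat\phi(\hat t)/4\ge t^*\widehat\phi(t^*)/4\ge B/8.\qquad\square$$

**Theorem 4.2:** The menu output by Algorithm 1 has expected revenue $\Omega(\mathrm{OPT}_\delta(G)/\rho(m,k))$.

*Proof.* Condition on a good $\tau$, and let $\overline G$ be the law of a valuation after the scaling of Step 2. Replacing every $v$ with $\|v\|>\tau$ by $\mathbf 0$ gives a $\delta$-trimming of $G$. Any mechanism earns at least as much on $\overline G$ as on this trimming, so $\mathrm{OPT}(\overline G)\ge\mathrm{OPT}_\delta(G)$. We may assume $B>0$, since otherwise $\mathrm{OPT}(\overline G)=0$.

Lemma 3.2 and (2) give $\mathbb E[W(\overline G,\widehat G)]=O(\Lambda B)$. Apply (1) with $\epsilon=1/2$, first from $\overline G$ to $\widehat G$ and then back. This yields

$$\mathbb E[\mathrm{Rev}(M,\overline G)]\ge\tfrac14\mathrm{OPT}(\overline G)-O(\Lambda B).$$

Scaling a valuation up cannot lower its payment. Indeed, let $(L,p)$ and $(L',p')$ be favorites of $v$ and $sv$, where $s>1$. Then

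$$v(L)-v(L')\ge p-p'\ge s\,(v(L)-v(L')),$$

which forces $p\le p'$. Thus $\mathrm{Rev}(M,G)\ge\mathrm{Rev}(M,\overline G)$.

Finally, $\mathbb E[\mathrm{Rev}(M',G)]\ge B/32$ by Lemma 4.1. Therefore

$$\mathrm{OPT}_\delta(G)\le4\,\mathbb E[\mathrm{Rev}(M,G)]+O(\Lambda)\,\mathbb E[\mathrm{Rev}(M',G)].$$

Since $\tau$ is good with probability at least $1/2$, the theorem follows. □

## V. Many Bidders - Limited Supply

We now reduce $n$ bidders to one, at the loss of a constant factor. The approach follows the reductions of Alaei [20] and Yao [21] and the two-part tariffs of Chawla and Miller [22]. Here the entry fee is replaced by a learned menu of lotteries.

For a price $\lambda\ge0$ and a valuation $v$ we use the following notation:

- $d_\lambda(v)$ is the number of marginal values strictly above $\lambda$.
- $v^\lambda(x)=\max_{y\le x}(v(y)-\lambda y)$ is the value of the right to buy up to $x$ units at $\lambda$ each. Its marginal values are those of $v$, reduced by $\lambda$ and cut off at 0, so $v^\lambda\in\mathcal V$.
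- $v$ is *large* if $v(m)>\lambda m/2$, and *small* otherwise. A small $v$ has $d_\lambda(v)\le m/2$.
- The *load* of $v$ is 1 if $v$ is large, and $d_\lambda(v)/m$ otherwise.

The load is non-increasing and right-continuous in $\lambda$, and it is eventually 0. Let $Y(\lambda)$ be the expected total load of the $n$ bidders. Call $\lambda$ *good* if $Y(\lambda)\le1/4$ and, in addition, either $\lambda=0$ or $Y(\lambda/2)>1/16$.

### A. Learning a price per unit

**Lemma 5.1:** Let $\widehat Y$ be the average total load over $N$ sampled profiles. The least $\lambda\ge0$ with $\widehat Y(\lambda)\le1/8$ is good with probability at least $1-32/N$.

*Proof.* Let $\lambda_1$ and $\lambda_2$ be the least prices with $Y\le1/4$ and $Y\le1/16$, respectively. Every price in $[\lambda_1,\lambda_2]$ is good.

If $\lambda<\lambda_1$, the left limit of $\widehat Y$ at $\lambda_1$ is at most $1/8$, although its mean is at least $1/4$. If $\lambda>\lambda_2$, then $\widehat Y(\lambda_2)>1/8$, although its mean is at most $1/16$. The loads are independent and lie in $[0,1]$, so each of these two variables has variance at most its mean divided by $N$. By Chebyshev's inequality, each event has probability at most $16/N$. □

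Given $\lambda$ and finite menus $M_1,\dots,M_n$, consider four mechanisms.

- $\mathcal A_1$: Each bidder in turn buys $d_{\lambda/2}(v_i)$ units, or as many as remain, at $\lambda/2$ each.
- $\mathcal A_2$: While all $m$ units remain, they are offered as one bundle at price $\lambda m/4$.
- $\mathcal A_3$: If at least $m/2$ units remain, bidder $i$ picks an entry $(L,p)$ of $M_i$ and pays $p$. For $X\sim L$, he may then buy up to $\min\{X,\lceil m/2\rceil\}$ units at $\lambda$ each. He buys only units worth strictly more than $\lambda$.
- $\mathcal A_4$: While all $m$ units remain, bidder $i$ is shown the null entry and the entries of $M_i$ that cost more than $\lambda m/2$.

All four are sequential menu mechanisms. For $\mathcal A_3$, list the lottery $\min\{X,d\}$ at price $p+\lambda\mathbb E[\min\{X,d\}]$, for each $(L,p)\in M_i$ and each $d\le\lceil m/2\rceil$.

Let $G_i^{\rm s}$ be the law of the valuation that equals $v_i^\lambda$ if $v_i$ is small and $\mathbf 0$ otherwise. Let $G_i^{\rm l}$ be the law of the valuation that equals $v_i$ if $v_i$ is large and $\mathbf 0$ otherwise.

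**Lemma 5.2:** For a good $\lambda$, the expected revenues on $F$ satisfy the following.

1. $\mathrm{Rev}(\mathcal A_1)+\mathrm{Rev}(\mathcal A_2)=\Omega(\lambda m)$.
2. In $\mathcal A_3$, each bidder is shown his menu with probability at least $1/2$, independently of his valuation. Moreover, $\mathrm{Rev}(\mathcal A_3)\ge\frac12\sum_i\mathrm{Rev}(M_i,G_i^{\rm s})$.
3. $\mathrm{Rev}(\mathcal A_4)\ge\frac34\left(\sum_i\mathrm{Rev}(M_i,G_i^{\rm l})-\lambda m/8\right)$.

*Proof.* 1) Assume $\lambda>0$. Since $Y(\lambda/2)>1/16$, at least one of $\sum_i\mathbb E[d_{\lambda/2}(v_i)/m]$ and $\sum_i\mathbb P[v_i(m)>\lambda m/4]$ exceeds $1/32$. For independent $Z_i\in[0,1]$ we have

$$\mathbb E\Big[\min\Big\{1,\sum_iZ_i\Big\}\Big]\ge1-\prod_i(1-\mathbb E[Z_i])\ge1-e^{-\sum_i\mathbb E[Z_i]}.$$

So either $\mathcal A_1$ sells $\Omega(m)$ units in expectation, or $\mathcal A_2$ sells with probability $\Omega(1)$.

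2) Bidder $j$ takes at most $d_\lambda(v_j)$ units, and these numbers have total mean at most $m/4$. Markov's inequality gives the first claim. A small bidder is unaffected by the cap $\lceil m/2\rceil$, so he evaluates $M_i$ with the valuation $v_i^\lambda$. This gives the second claim.

3) Only large bidders buy, and $\sum_i\mathbb P[v_i\text{ is large}]\le1/4$. So each bidder finds all units unsold with probability at least $3/4$. If the cheapest favorite entry of a large bidder in $M_i$ costs more than $\lambda m/2$, his favorites are unchanged. Otherwise we lose at most $\lambda m/2$ from him. □

### B. Bounding the optimal revenue

**Lemma 5.3:** For every $\lambda\ge0$,

$$\mathrm{OPT}_{\delta}(F)\le2\lambda m+\sum_i\left(2\,\mathrm{OPT}_{\delta/2}(G_i^{\rm s})+\mathrm{OPT}_{\delta/2}(G_i^{\rm l})\right).$$

*Proof.* Take any $(\delta/2)$-trimmings $H_i^{\rm s}$ and $H_i^{\rm l}$ of $G_i^{\rm s}$ and $G_i^{\rm l}$. Each trimming keeps a nonzero valuation with some probability. Define $F_i'$ by keeping a large $v$ with the probability that $H_i^{\rm l}$ keeps $v$, and a small $v$ with the probability that $H_i^{\rm s}$ keeps $v^\lambda$. A small $v$ with $v^\lambda=\mathbf 0$ is always kept. Then $F'_i$ is a $\delta$-trimming of $F_i$, and the two distributions derived from it are exactly $H_i^{\rm s}$ and $H_i^{\rm l}$.

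Fix a BIC mechanism for $F'$. Its interim rule $(L_i(v),p_i(v))$ for bidder $i$ is a truthful single-bidder mechanism. Hence

$$\mathbb E[p_i(v_i)\mathbf 1\{v_i\text{ large}\}]\le\mathrm{OPT}(H_i^{\rm l}).$$

For the small valuations, note that $v(x)-\lambda x\le v^\lambda(x)\le v(x)$. Halve the prices in the menu of the interim rule. By Lemma 2.2, a bidder with valuation $v^\lambda$ then pays at least $p_i(v)/2-\lambda|L_i(v)|$. Therefore

$$\mathbb E[p_i(v_i)\mathbf 1\{v_i\text{ small}\}]\le2\,\mathrm{OPT}(H_i^{\rm s})+2\lambda\,\mathbb E|L_i(v_i)|.$$

Sum over $i$, use $\sum_i\mathbb E|L_i(v_i)|\le m$, and take the infimum over the trimmings. □

### C. Combining the two parts

**Algorithm 2** Sequential Menu Learner

1. Split the samples into three batches of equal size $N$. Choose $\lambda$ from the first batch as in Lemma 5.1.
2. For each bidder, turn the other two batches into samples of $G_i^{\rm s}$ and of $G_i^{\rm l}$. Run Algorithm 1 on each, with parameter $\delta/2$.
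3. Output one of $\mathcal A_1,\dots,\mathcal A_4$ uniformly at random. Use the menus for $G_i^{\rm s}$ in $\mathcal A_3$ and those for $G_i^{\rm l}$ in $\mathcal A_4$.

**Theorem 5.4:** There is an absolute constant $k_0$ with the following property. For all $n,m$, all $\delta\in(0,1)$, all $k\ge k_0$ and every product distribution $F$ on $\mathcal V^n$, Algorithm 2 with $\lceil k/\delta\rceil$ samples per bidder outputs a WGSP mechanism with expected revenue

$$\Omega\!\left(\frac{\mathrm{OPT}_\delta(F)}{\log^2\left(2+\log(2m)/\log k\right)}\right).$$

*Proof.* The mechanism is WGSP by Lemma 2.1. For large $k_0$ we have $\delta N/2\ge k/8$, and $\lambda$ is good with probability at least $1/2$. Condition on a good $\lambda$. Theorem 4.2 and Lemma 5.2 bound each of $\lambda m$, $\sum_i\mathrm{OPT}_{\delta/2}(G_i^{\rm s})$ and $\sum_i\mathrm{OPT}_{\delta/2}(G_i^{\rm l})$ by

$$O(\rho(m,k))\sum_{a=1}^4\mathbb E[\mathrm{Rev}(\mathcal A_a)].$$

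Lemma 5.3 completes the proof. □

## VI. Many Bidders - Near-Optimal Revenue

The quantity $\Lambda$ tends to 0 as $\log k/\log(2m)$ grows. In this section we use that to remove the constant-factor losses. Two new ingredients are needed: a version of (1) that accounts for the supply, and a way to learn the marginal values below $\lambda$.

### A. Robustness of sequential menus

For $\beta\ge0$, let $\mathrm{dist}_\beta(u,v)=\max_x(|u(x)-v(x)|-\beta x)$. For product distributions $F$ and $G$, we say that $F$ *$(\theta,A,\beta)$-covers* $G$ if there are pairs $(u_i,v_i)$ such that:

- $v_i\sim F_i$;
- $u_i$ follows the mixture of $G_i$, with weight $\theta$, and $\mathbf 0$, with weight $1-\theta$;
- $\sum_iA_i\le A$, where $A_i=\mathbb E[\mathrm{dist}_\beta(u_i,v_i)\mathbf 1\{u_i\ne\mathbf 0\}]$.

**Lemma 6.1:** Let $G$ have bounded support, and let $\epsilon\in(0,1)$. If $F$ $(\theta,A,\beta)$-covers $G$, then

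$$\mathrm{SEQ}(F)\ge\theta(1-\epsilon)\,\mathrm{SEQ}(G)-(2A+3\beta m)/\epsilon.$$

If $G$ has finite support, this revenue is attained by a sequential menu mechanism $\mathcal S(G,\epsilon,\beta)$ that does not depend on $F$.

*Proof.* Set $J_{n+1}=0$ and proceed backwards. For bidder $i$ with $z$ units left, define the *opportunity cost* of a lottery $X\sim L$ and the *margin* of an entry $(L,p)$ by

$$\gamma(L)=J_{i+1}(z)-\mathbb E[J_{i+1}(z-X)],\qquad\pi=p-\beta|L|-\gamma(L).$$

Let $J_i(z)-J_{i+1}(z)$ be the supremum of the expected margin under $G_i$, over truthful single-bidder mechanisms that use at most $z$ units. By induction, $J_i(z)$ is the best profit from bidders $i,\dots,n$ when each unit sold costs the seller $\beta$, and it is non-decreasing in $z$. So $\gamma\ge0$ and $J_1(m)\ge\mathrm{SEQ}(G)-\beta m$.

For finite support, the supremum is attained by a linear program. Otherwise we use nearly optimal mechanisms and let the error tend to 0. Delete all entries of negative margin, and let only the valuations that chose them choose again. This does not lower the expected margin. The mechanism $\mathcal S$ offers each remaining lottery at the new price $\gamma(L)+(1-\epsilon)\pi$.

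Fix $i$, $z$ and a pair $(u,v)$ with $u\ne\mathbf 0$. Let $u$ choose $L$, with margin $\pi$, at the old prices. Let $v$ choose $L'$, whose old margin is $\pi'$, at the new prices. Then

$$u(L)-\beta|L|-\gamma(L)-\pi\ge u(L')-\beta|L'|-\gamma(L')-\pi',$$
$$v(L')-\gamma(L')-(1-\epsilon)\pi'\ge v(L)-\gamma(L)-(1-\epsilon)\pi.$$

Adding these gives

$$\epsilon(\pi'-\pi)\ge\big(v(L)-u(L)+\beta|L|\big)+\big(u(L')-v(L')-\beta|L'|\big)\ge-2\,\mathrm{dist}_\beta(u,v)-2\beta|L'|.$$

When $u=\mathbf 0$, its margin is 0, and we use only $\pi'\ge0$. Let $X'\sim L'$ be the quantity sold. Since $\gamma\ge0$, the expected payment of bidder $i$ given $z$ is at least

$$\theta(1-\epsilon)\big(J_i(z)-\mathbb E[J_{i+1}(z-X')]\big)-\big(2A_i+2\beta\,\mathbb E[X']\big)/\epsilon.$$

Average over $z$ and sum over $i$. The first terms telescope to $\theta(1-\epsilon)J_1(m)$, and at most $m$ units are sold. □

**Lemma 6.2:** Let $\lambda\ge0$, let $q\ge1$ be an integer, and put $\beta=2\lambda/q$. Then $\mathcal V$ splits into at most $K=(2+q\log m)^q$ classes such that $\mathrm{dist}_\beta(u,v)\le\|u^\lambda-v^\lambda\|$ whenever $u$ and $v$ are in the same class.

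*Proof.* We have $v(x)-v^\lambda(x)=\int_0^\lambda\min\{x,d_t(v)\}\,dt$. The integrand is non-increasing and lies in $[0,x]$. So the integral exceeds its Riemann sum at the points $t=\lambda/q,2\lambda/q,\dots,\lambda$ by an amount in $[0,\lambda x/q]$.

At each of these $q$ points, record whether $d_t(v)=0$, and if not, record $\lfloor\log_{1+1/q}d_t(v)\rfloor$. There are at most $K$ records. If $u$ and $v$ have the same record, their integrands differ by at most $x/q$ at each point. Their Riemann sums then differ by at most $\lambda x/q$, and their integrals by at most $\beta x$. □

The last lemma is the usual ex ante argument for large markets (see [20]).

**Lemma 6.3:** If every demand is at most $d\le\epsilon^3m$, where $\epsilon\le1/2$, then $\mathrm{SEQ}(F)\ge(1-5\epsilon)\mathrm{OPT}(F)$.

*Proof.* Take the interim rules of a BIC mechanism and cap all quantities at $d$. This changes no bidder's value. Mix each lottery with probability $\epsilon$ of receiving nothing, and multiply its price by $1-\epsilon$. This preserves every bidder's choice. Offer these menus while at least $d$ units remain.

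The quantities that the bidders would take are independent, with total mean at most $(1-\epsilon)m$ and total variance at most $dm$. By Chebyshev's inequality, a given bidder is refused his menu with probability at most $dm/(\epsilon m-d)^2\le4\epsilon$. This event is independent of his valuation. □

### B. The learner

Let $q=\lceil C_1/\epsilon^2\rceil$, where the constant $C_1$ is fixed in the proof below.

**Algorithm 3** Near-Optimal Learner

1. Split the samples into three batches of size $N$. Choose $\lambda$ from the first batch as in Lemma 5.1. Take the classes, $K$ and $\beta$ from Lemma 6.2.
2. For each $i$, apply Algorithm 1 with parameter $\delta/2$ to the valuations $v^\lambda$ of the second and third batches. Retain only $\tau_i$ and $\hat t_i$. Call $v\ne\mathbf 0$ *admissible* for $i$ if $\|v^\lambda\|\le\tau_i$.
3. Let $N_{ic}$ count the admissible third-batch samples of bidder $i$ in class $c$. In that batch, replace by $\mathbf 0$ each sample that is inadmissible or whose class has $N_{ic}<\delta N/(4K)$. Let $\widehat G_i$ be the resulting empirical distribution, and $\widehat G=\prod_i\widehat G_i$.
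4. With probability $1-\epsilon$, output $\mathcal S(\widehat G,\epsilon,\beta)$.
5. Otherwise output one of $\mathcal A_1,\mathcal A_2,\mathcal A_3$ uniformly at random, where $M_i$ offers the quantity $m$ at price $\hat t_i/4$.

**Theorem 6.4:** There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/2]$, $\delta\in(0,1)$ and $k\ge(2m/\epsilon)^{C/\epsilon^2}\log(2n)$. For every product distribution $F$ on $\mathcal V^n$, one can learn from $\lceil k/\delta\rceil$ samples per bidder a WGSP mechanism with expected revenue at least $(1-\epsilon)\mathrm{SEQ}_\delta(F)$. If $n=1$, or if all demands are at most $\epsilon^3m/C$, the revenue is at least $(1-\epsilon)\mathrm{OPT}_\delta(F)$.

*Proof.* We show that Algorithm 3 earns $(1-O(\epsilon))\mathrm{SEQ}_\delta(F)$. The theorem then follows by rescaling $\epsilon$ and applying Lemma 6.3 to each trimming of $F$.

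By Lemmata 5.1 and 4.1, $\lambda$ and all the $\tau_i$ are good with probability at least $1-\epsilon$. Condition on such values. Put

$$B_i=\max_{t\le\tau_i}t\cdot\mathbb P[\|v_i^\lambda\|\ge t],\qquad Z=\lambda m+\sum_iB_i.$$

*Step 5 earns $\Omega(Z)$ when it is used.* By concavity, a bidder with $\|v^\lambda\|\ge\hat t_i$ has $v^\lambda(\lceil m/2\rceil)\ge\hat t_i/2$. He therefore pays $\hat t_i/4$ whenever $\mathcal A_3$ shows him the menu. The claim follows from Lemma 4.1 and the first two parts of Lemma 5.2.

*The class frequencies are accurate.* Let $\mu_{ic}$ be the probability that $v_i$ is admissible and in class $c$. Call $(i,c)$ *relevant* if $\mu_{ic}\ge\delta/(8K)$. Let $\mathcal E$ be the event that $|N_{ic}/N-\mu_{ic}|\le\epsilon\mu_{ic}$ for every relevant pair, and that $N_{ic}<\delta N/(4K)$ for every other pair. By the Chernoff bound,

$$\mathbb P[\mathcal E]\ge1-2nKe^{-\Omega(\epsilon^2k/K)}.$$

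Obtain $F'_i$ from $F_i$ by replacing with $\mathbf 0$ the inadmissible valuations and the classes with $\mu_{ic}<\delta/(2K)$. This is a $\delta$-trimming. On $\mathcal E$, every class kept in $F'_i$ survives Step 3, and every surviving class is relevant.

*Two covering relations hold.* For a relevant pair, consider the law of $v_i^\lambda$ given that $v_i$ is admissible and in class $c$. Let $W_{ic}$ be its transport distance from its empirical version on the $N_{ic}$ samples. Let $A=\sum\mu_{ic}W_{ic}$, where the sum is over relevant pairs.

An optimal coupling for $W_{ic}$ lifts to a coupling of the underlying valuations. By Lemma 6.2, its expected $\mathrm{dist}_\beta$ is at most $W_{ic}$. On $\mathcal E$, relevant pairs satisfy

$$(1-\epsilon)\mu_{ic}\le N_{ic}/N\qquad\text{and}\qquad(1-\epsilon)N_{ic}/N\le\mu_{ic}.$$

So these couplings show that $\widehat G$ $(1-\epsilon,A,\beta)$-covers $F'$, and that $F$ $(1-\epsilon,A,\beta)$-covers $\widehat G$. In each case the unused mass is paired with $\mathbf 0$. Two applications of Lemma 6.1 show that, on $\mathcal E$, the mechanism of Step 4 earns at least

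$$(1-\epsilon)^4\,\mathrm{SEQ}_\delta(F)-(4A+6\beta m)/\epsilon.\tag{3}$$

*The error is small.* A bidder with $B_i=0$ contributes nothing to $A$. For each other bidder, apply Lemma 3.2 to the law of $v_i^\lambda$, restricted to admissible $v_i$ with $v_i^\lambda\ne\mathbf 0$. The parameters are $B_i$, $N$ and $\delta N/2$. For a set $P$ of the resulting partition, let $\nu_c(P)$ be the part of its mass that comes from class $c$.

Condition on counts $N_{ic}$ that satisfy $\mathcal E$. The samples in each class are then independent draws from its conditional law, and $N_{ic}\ge\mu_{ic}N/2$ for relevant pairs. By (2),

$$\mu_{ic}\,\mathbb E[W_{ic}]\le\sum_P\nu_c(P)\operatorname{diam}(P)+\sum_P\|P\|\sqrt{2\nu_c(P)/N}.$$

Sum over the classes, using Cauchy-Schwarz for the second term, and then over the bidders. Since $\beta m\le2Z/q$,

$$\mathbb E[A+\beta m\mid\mathcal E]=O\!\left(\Lambda(m,k)+\sqrt K\,k^{-1/4}+1/q\right)Z.$$

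For fixed $C_1$, $\log K$ is at most a constant times $\epsilon^{-2}\log(2m/\epsilon)$. So if $C$ is large enough in terms of $C_1$, each of the three terms is at most $\epsilon^2/C_1$, and $\mathbb P[\mathcal E]\ge1-\epsilon$. The expected additive loss in (3) is then $O(\epsilon Z/C_1)$. For a large enough $C_1$, the contribution $\Omega(\epsilon Z)$ of Step 5 pays for it. □

## VII. Single Bidder - Lower Bound

We now show that the ratio of Theorem 5.4 cannot be improved. Lotteries indexed by sets with small intersections were used in [10] and [12] for unordered items. Here the valuations must be submodular, and they must also be very close to each other after normalization.

**Theorem 7.1:** For every $m\ge1$ and $k\ge2$ there is a $\delta\in(0,1)$ with the following property. Consider any learner that receives $\lceil k/\delta\rceil$ samples and outputs a truthful single-bidder mechanism. There is a distribution $F$ on $\mathcal V$, with $1\le v(m)\le1/\delta$, on which its expected revenue is $O(\mathrm{OPT}_\delta(F)/\rho(m,k))$.

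If $r$ is bounded by a constant, take $\delta=1/2$ and a single valuation with $v(m)=1$. So we assume that $r$ exceeds a large constant, and we use the following parameters:

- $T$ is the largest power of 2 with $9^{2T}\le m$.
- $g=\lfloor\frac14\log(T/\lceil\log k\rceil)\rfloor$ and $q=2^g$. Thus $g=\Theta(\log r)$.
- $J_h=2^{g+h}\lceil\log k\rceil$ for $h=0,\dots,g$.
- $\sigma_h$ is the least power of 2 that is at least $28J_h/g$, for $h=1,\dots,g$.
- $N=2^{J_g}$ and $\delta=k/N$, so the learner receives $N$ samples.

For large $g$ we have $2^h\le\sigma_h\le56J_h/g$ and $gq\sigma_g\le56\cdot8^g\lceil\log k\rceil\le T$.

### A. A family of shapes

For $S\subseteq\{1,\dots,2T\}$, define the valuation

$$w_S(x)=\frac1{|S|}\sum_{t\in S}\min\{x/9^t,1\}.$$

It lies in $\mathcal V$ and has $\|w_S\|=1$. Let $L_S$ be the uniform lottery on $\{9^t:t\in S\}$, and let $\bar w=w_{\{1,\dots,2T\}}$.

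**Lemma 7.2:** There are disjoint families $\mathcal F_1,\dots,\mathcal F_g$, where $\mathcal F_h$ consists of at least $2^{7J_h}$ sets of size $2\sigma_h$, such that any two distinct sets $S,S'$ in their union satisfy

$$w_S(L_S)-w_S(L_{S'})\ge\frac1{8|S|}\qquad\text{and}\qquad\|w_S-\bar w\|\le\frac1{|S|}.$$

*Proof.* Write $\sigma=\sigma_h$. At most $2^\sigma q^{\sigma/2}$ words of $\{1,\dots,q\}^\sigma$ agree with a given word in more than $\sigma/2$ places. So a greedy choice gives at least $(\sqrt q/2)^\sigma\ge q^{\sigma/4}\ge2^{7J_h}$ words, any two of which agree in at most $\sigma/2$ places.

Split $\{1,\dots,T\}$ into $\sigma$ intervals of equal length. For a chosen word $(a_1,\dots,a_\sigma)$, take the $((h-1)q+a_b)$-th point of the $b$-th interval, for every $b$. Then add the mirror image $2T+1-t$ of each point $t$. These sets form $\mathcal F_h$.

Every interval length is a multiple of $T/\sigma_g\ge gq$. So different families use different residues modulo $T/\sigma_g$ in $\{1,\dots,T\}$, and their sets are disjoint. Hence $|S\cap S'|\le|S'|/2$ for all distinct $S$ and $S'$.

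By the mirror symmetry, $S\times S'$ has equally many pairs with $t<t'$ and with $t>t'$. For each $t'$ we have $\sum_{t>t'}9^{t'-t}\le1/8$. Therefore

$$w_S(L_{S'})=\frac1{|S||S'|}\sum_{t\in S,\,t'\in S'}\min\{9^{t'-t},1\}=\frac12+\frac{|S\cap S'|}{2|S||S'|}+e,$$

where $0\le e\le1/(8|S|)$. This is at least $\frac12+\frac1{2|S|}$ when $S'=S$, and at most $\frac12+\frac3{8|S|}$ otherwise. The first inequality follows.

For the second, $S$ has one point in each of $|S|$ equal intervals that partition $\{1,\dots,2T\}$. The function $t\mapsto\min\{x/9^t,1\}$ is monotone with values in $[0,1]$, so its oscillations on these intervals sum to at most 1. □

### B. The hard distributions

The *levels* are $j=J_0+1,\dots,J_g$. Level $j$ belongs to *stage* $h$ if $J_{h-1}<j\le J_h$. Put $Q_j=2^j/N$ for each level, and $Q_{J_0}=0$. The numbers $f_j=Q_j-Q_{j-1}$ sum to 1 and satisfy $Q_j/2\le f_j\le Q_j$.

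For every level of stage $h$, draw a list of $4^{J_h}$ sets, independently and uniformly from $\mathcal F_h$. Let $\omega$ denote all the lists. To sample from $F_\omega$, choose level $j$ with probability $f_j$ and then a uniform position in its list. If that position holds $S$, the valuation is $w_S/Q_j$. All total values lie in $[1,1/\delta]$.

Call $\omega$ *proper* if no set appears twice in the lists. Stage $h$ has at most $J_h4^{J_h}\le8^{J_h}$ draws, so it has a repetition with probability at most $2^{6J_h}/2^{7J_h}$. Hence $\omega$ is proper with probability at least $1/2$.

**Lemma 7.3:** If $\omega$ is proper, then $\mathrm{OPT}_\delta(F_\omega)=\Omega(g^2)$.

*Proof.* For each set $S$ in the list of level $j$, offer $L_S$ at price $1/(8|S|Q_j)$. By Lemma 7.2, the utility of $w_S/Q_j$ for its own entry is at least its value for any other lottery on the menu. So its own entry is a favorite. Stage $h$ has $J_h/2$ levels, and each contributes at least $1/(32\sigma_h)$. The revenue is therefore at least

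$$\sum_{h=1}^g\frac{J_h}{64\sigma_h}\ge\frac{g^2}{64\cdot56}.$$

All prices are at most $1/\delta$, so a $\delta$-trimming lowers this revenue by at most 1. □

**Lemma 7.4:** Let $\overline F$ be the average of $F_\omega$ over $\omega$. Then $\mathrm{OPT}(\overline F)\le2$.

*Proof.* Fix one set $S_h\in\mathcal F_h$ for each stage. Put $w_j=w_{S_h}$ for the levels $j$ of stage $h$, and $w_{J_0}=\mathbf 0$. Consider the distribution that gives probability $f_j$ to $v_j=w_j/Q_j$. Since $\overline F$ is a mixture of such distributions, it suffices to bound the revenue on one of them.

Let a truthful mechanism give lottery $L_j$ and utility $U_j\ge0$ to $v_j$. For consecutive levels, truthfulness gives $U_{j-1}-U_j\ge(v_{j-1}-v_j)(L_j)$. Summation by parts yields

$$\sum_jf_jU_j\ge\sum_jQ_{j-1}(v_{j-1}-v_j)(L_j),$$

where the term of the first level is 0. So the revenue is

$$\sum_jf_j(v_j(L_j)-U_j)\le\sum_j(Q_jv_j-Q_{j-1}v_{j-1})(L_j)\le\sum_j\|w_j-w_{j-1}\|.$$

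The first term of the last sum is 1. The other terms vanish except between stages. By Lemma 7.2, they sum to at most $\sum_h1/\sigma_h\le1$. □

*Proof of Theorem 7.1.* Draw $\omega$, and then draw the $N$ samples and the bidder from $F_\omega$. Let $\mathcal H$ be the event that the bidder has the same level and list position as some sample. Given that the bidder's level is $j$, in stage $h$, this event has probability at most $Nf_j/4^{J_h}\le2^{-j}$. Such a bidder pays at most $1/Q_j$ in expectation. So $\mathcal H$ contributes at most $\sum_j2^{-j}\le1$ to the expected revenue.

Now condition on all the levels and positions. Outside $\mathcal H$, the bidder's set is uniform in its family and independent of the samples. On $\mathcal H$, replace his set by a fresh uniform one. The modified bidder has law $\overline F$ and is independent of the samples. Since payments are non-negative, Lemma 7.4 shows that the complement of $\mathcal H$ contributes at most 2.

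The learner thus earns at most 3 on average over $\omega$. Hence it earns at most 6 for some proper $\omega$. For that $\omega$, Lemma 7.3 gives $\mathrm{OPT}_\delta(F_\omega)=\Omega(g^2)=\Omega(\rho(m,k))$. □

## VIII. Bounded Values and Identical Bidders

For bounded values, our guarantees hold against the optimal revenue itself.

**Corollary 8.1:** Suppose that the bidders are independent and submodular, with $v_i(m)\in[1,H]$.

1. For $k\ge k_0$, $O(knH)$ samples per bidder yield a WGSP mechanism with expected revenue $\Omega(\mathrm{OPT}(F)/\rho(m,k))$.
2. If $n=1$ or all demands are at most $\epsilon^3m/C'$, for an absolute constant $C'$, then $nH(2m/\epsilon)^{O(1/\epsilon^2)}\log(2n)$ samples per bidder yield a WGSP mechanism with expected revenue at least $(1-\epsilon)\mathrm{OPT}(F)$.

*Proof.* Let $F'$ consist of $\delta$-trimmings, and take a BIC mechanism for $F$. When bidder $i$ reports $\mathbf 0$, run the mechanism with a valuation drawn from the discarded part of $F_i$, and give him nothing at no charge. The interim outcome of every nonzero report is unchanged. So the new mechanism is BIC for $F'$, and it loses at most $\delta H$ per bidder.

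Since $\mathrm{OPT}(F)\ge1$, we get $\mathrm{OPT}_\delta(F)\ge(1-n\delta H)\mathrm{OPT}(F)$. Apply Theorem 5.4 with $\delta=1/(2nH)$, and Theorem 6.4 with accuracy $\epsilon/2$ and $\delta=\epsilon/(2nH)$. □

For one bidder and the worst $H$, Theorem 7.1 shows that the ratio in the first part is optimal.

When the bidders are identically distributed, they can supply the samples themselves.

**Corollary 8.2:** Let $n$ exceed an absolute constant, and put $\delta=k_0/\lfloor n/2\rfloor$. There is a WGSP mechanism that uses no samples and no knowledge of the distribution, and that earns $\Omega(\mathrm{OPT}_\delta(F)/(\log\log(4m))^2)$ from any $n$ i.i.d. submodular bidders.

*Proof.* Give nothing to the first $\lfloor n/2\rfloor$ bidders, and use their reports as the samples of every other bidder in Algorithm 2. They cannot gain from any deviation, so the mechanism is WGSP by Lemma 2.1.

The samples of different bidders now coincide. In the proof of Theorem 5.4 this matters only for Lemma 5.1, since everything else uses linearity of expectation. If $n'=\lceil n/2\rceil$ bidders share a batch of $N$ samples, the variance of $\widehat Y$ is at most its mean times $n'/N$. We therefore sell only to $n''=\lfloor N/64\rfloor=\Omega(n)$ of the remaining bidders and ignore the others. The proof of Lemma 5.1 then shows that $\lambda$ is good with probability at least $1-32n''/N\ge1/2$. So the guarantee of Theorem 5.4, with $k=k_0$, holds for these $n''$ bidders.

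Finally, split all $n$ bidders into $O(1)$ groups of size at most $n''$. The revenue that a BIC mechanism earns from one group can be earned from that group alone, by simulating the others. Hence $\mathrm{OPT}_\delta$ for $n$ bidders is at most a constant times $\mathrm{OPT}_\delta$ for $n''$ bidders. □

## IX. References

1) D. Fotakis, E. Soumalias and P. Patsilinakos. Working Paper on Revenue Maximization in Generalized Deferred-Acceptance Auctions.
2) R. Cole and T. Roughgarden. The Sample Complexity of Revenue Maximization. STOC 2014.
3) P. Dhangwatnotai, T. Roughgarden and Q. Yan. Revenue Maximization with a Single Sample. Games and Economic Behavior, 2015.
4) Z. Huang, Y. Mansour and T. Roughgarden. Making the Most of Your Samples. SIAM Journal on Computing, 2018.
5) C. Guo, Z. Huang and X. Zhang. Settling the Sample Complexity of Single-Parameter Revenue Maximization. STOC 2019.
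6) Y. Cai and C. Daskalakis. Learning Multi-Item Auctions with (or without) Samples. FOCS 2017.
7) Y. A. Gonczarowski and S. M. Weinberg. The Sample Complexity of Up-to-ε Multi-Dimensional Revenue Maximization. Journal of the ACM, 2021.
8) J. Brustle, Y. Cai and C. Daskalakis. Multi-Item Mechanisms without Item-Independence: Learnability via Robustness. EC 2020.
9) M.-F. Balcan, T. Sandholm and E. Vitercik. A General Theory of Sample Complexity for Multi-Item Profit Maximization. EC 2018.
10) P. Briest, S. Chawla, R. Kleinberg and S. M. Weinberg. Pricing Lotteries. Journal of Economic Theory, 2015.
11) S. Hart and N. Nisan. Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity. Journal of Economic Theory, 2019.
12) S. Dughmi, L. Han and N. Nisan. Sampling and Representation Complexity of Revenue Maximization. WINE 2014. arXiv:1402.4535.
13) S. Chawla, R. Rezvan, Y. Teng and C. Tzamos. Pricing Ordered Items. STOC 2022. arXiv:2106.04704.
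14) P. Milgrom and I. Segal. Clock Auctions and Radio Spectrum Reallocation. Journal of Political Economy, 2020.
15) V. Gkatzelis, E. Markakis and T. Roughgarden. Deferred-Acceptance Auctions for Multiple Levels of Service. EC 2017.
16) M.-F. Balcan, A. Blum, J. D. Hartline and Y. Mansour. Mechanism Design via Machine Learning. FOCS 2005.
17) R. M. Dudley. The Speed of Mean Glivenko-Cantelli Convergence. Annals of Mathematical Statistics, 1969.
18) E. M. Bronshtein. ε-Entropy of Convex Sets and Functions. Siberian Mathematical Journal, 1976.
19) H. E. Daniels. The Statistical Theory of the Strength of Bundles of Threads I. Proceedings of the Royal Society A, 1945.
20) S. Alaei. Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers. SIAM Journal on Computing, 2014.
21) A. C.-C. Yao. An n-to-1 Bidder Reduction for Multi-Item Auctions and its Applications. SODA 2015.
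22) S. Chawla and J. B. Miller. Mechanism Design for Subadditive Agents via an Ex Ante Relaxation. EC 2016.
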